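\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{exam}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title[Multivariate Order Statistics]{Multivariate Order Statistics: The Optimal Exponent of Strong Approximation under Generalized Pareto Copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 62G30, secondary 60F17, 60G70}
\keywords{Multivariate order statistics, intermediate order statistics, copula, $D$-norm, strong approximation, correlation dimension}

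\begin{abstract}
Uniform order statistics can be coupled with a Brownian bridge up to a logarithmic error. We ask what remains of this result when order statistics are taken componentwise from iid random vectors. Let the copula be a generalized Pareto copula without completely tail dependent pairs, and consider simultaneously all upper ranks comparable to an intermediate $k$. On the scale on which these order statistics fluctuate like $k^{1/2}$, the optimal exponent of $k$ in the error of a normal approximation is $(1-s)/4$. Here $s\in[0,1]$ is a correlation dimension of the bivariate spectral measures. Every exponent in $[0,1/4]$ occurs. The upper bound comes from an inequality for arbitrary copulas, which gives a polylogarithmic error for all ranks under a standard bound on second derivatives.
\end{abstract}

\maketitle

\section{Introduction}

Take $n$ independent copies of a random vector (rv) $\bm X=(X_1,\dots,X_d)$, $d\ge2$, and sort each component separately. This gives the array
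\[
X_{1:n,i}\le\dots\le X_{n:n,i},\qquad 1\le i\le d,
\]
of multivariate order statistics (os). Suppose for the moment that the distribution function (df) of $\bm X$ is a copula, and put
\[
T_i(r):=n(1-X_{n-r+1:n,i}),\qquad 1\le r\le n.
\]
For intermediate ranks, i.e., $r\to\infty$ and $r/n\to0$, the difference $T_i(r)-r$ is of order $r^{1/2}$. All errors below refer to this scale.

A single row of $T$ can be represented by ratios of sums of exponential rv. From this representation and the construction of Koml\'os et al.\ (1975), Cs\"org\H{o} and R\'ev\'esz (1978) obtained a coupling of the entire row with a Brownian bridge, with an error of order $\log n$.

For $d\ge2$ the limit distributions with one rank per component are known; see Reiss (1989, Theorem 7.1.2) for central ranks and Cheng et al.\ (1997) for intermediate ones. Falk and Wisheckel (2016) expressed the intermediate limit through the $D$-norm of the copula. They also proposed a multivariate version of the exponential representation, built from squares of correlated normal rv. It holds asymptotically, for one rank and under a semidefiniteness condition. This raises the question how accurately the whole array can be described by such a representation, or by a normal array.

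The general route to a coupling of the whole array replaces quantile processes by empirical processes, to which results such as those of Cs\"org\H{o} and Horv\'ath (1988) or Rio (1994) apply. Ahidar-Coutrix and Berthet (2016), for example, proceed in this way for directional quantiles, pointing to the lack of a partial sum representation. By Kiefer (1970), the first step alone costs an error of order at least $n^{1/4}$. The closest lower bound we know of is due to Deheuvels (1997, 1998). He showed that the exponent $1/4$ cannot be improved if univariate quantile processes of all sample sizes are approximated by one Kiefer process.

We show that for multivariate os the answer depends on the fine structure of the dependence. Let the copula be a generalized Pareto copula without completely tail dependent pairs. For ranks comparable to an intermediate $k$, the optimal error exponent is then $(1-s)/4$, where $s$ is a correlation dimension of the bivariate spectral measures (Theorem \ref{main}). The error is polylogarithmic for logistic $D$-norms and of order $k^{1/4}$, up to logarithms, for Marshall--Olkin $D$-norms. All exponents in between occur as well. No choice of correlations in the representation by squared normal rv achieves a smaller exponent (Corollary \ref{repr}).

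The reason for the lower bound is that the pairs $(T_i(r),T_j(r'))$ include the rescaled original observations. The sorted array therefore retains the fine structure of the spectral measure, whereas a normal array blurs it over a distance $k^{1/2}$. The upper bound follows from an inequality for arbitrary copulas (Theorem \ref{arb}). Section 3 treats general margins.

\section{Main Results: Copula Case}

In this section the df of $\bm X$ is a copula $C$. Put $\bm V:=n(\bm 1-\bm X)$, with copies $\bm V^{(1)},\dots,\bm V^{(n)}$. Then $T_i(r)$ is the $r$-th smallest of the $V_i^{(q)}$, which are uniform on $[0,n]$. Let
\[
R_{ij}(x,y):=nP(V_i\le x,\,V_j\le y),
\]
and let $B=(B_i(r))$, $1\le i\le d$, $0\le r\le n$, be a centered normal array with
\[
\mathrm{Cov}\big(B_i(r),B_j(r')\big)=R_{ij}(r,r')-rr'/n .
\]
Its rows are dependent Brownian bridges on $[0,n]$, observed at the integers. We write $\id$ for the array with entries $r$, $|Y|_J:=\max_{i,\,r\in J}|Y_i(r)|$, and $\|\cdot\|_p$ for the norm of $L^p(P)$. The error of the best normal approximation is
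\[
\Delta_n(k_0,k):=\inf\big\|\,|T-Y|_{[k_0,k]}\big\|_2 .
\]
The infimum is over all normal arrays $Y$, with arbitrary mean and covariance, and over all couplings of $T$ and $Y$.

More generally, we call an array \emph{quadratic} if its entries have the form $\gamma+\langle\bm b,\bm z\rangle+\frac12\langle\bm z,A\bm z\rangle$, with a common standard normal vector $\bm z$ and symmetric matrices $A$ of operator norm at most one.

Recall that a $D$-norm is given by $\|\bm x\|_D=E(\max_i|x_i|Z_i)$, where $Z_i\ge0$ and $E(Z_i)=1$. The copula $C$ is a \emph{generalized Pareto copula} (GPC) if, for some $\eps_0\in(0,1]$,
\begin{equation}\label{gpc}
C(\bm u)=1-\|\bm 1-\bm u\|_D,\qquad \bm u\in[1-\eps_0,1]^d .
\end{equation}
There is a GPC for each $D$-norm; see Falk et al.\ (2019). With $\bm e_i$ denoting the unit vectors, we assume
\begin{equation}\label{nd}
\|\bm e_i+\bm e_j\|_D>1,\qquad i\ne j .
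\end{equation}
This only removes duplicates: if \eqref{nd} fails for a pair, then $X_i=X_j$ almost surely whenever one of them exceeds $1-\eps_0$.

The spectral measure of the pair $i\ne j$, in logarithmic coordinates, is the subprobability measure
\[
\mu_{ij}(A):=E\big(Z_j\,1\{Z_iZ_j>0,\ \log(Z_i/Z_j)\in A\}\big).
\]
Its concentration at resolution $k^{-1/2}$ is measured by
\[
\cE_a(k):=1+\sqrt k\sum_{i\ne j}(\mu_{ij}\otimes\mu_{ij})\big\{(l,l')\in[-a,a]^2:\ |l-l'|\le k^{-1/2}\big\}.
\]
Put
\[
s:=1-2\sup_{a<\infty}\ \limsup_{k\to\infty}\frac{\log\cE_a(k)}{\log k}\in[0,1].
\]
Thus $s$ is the infimum of the lower correlation dimensions of the nonzero restrictions of the $\mu_{ij}$ to compact intervals, and $s=1$ if all $\mu_{ij}$ vanish.

The letter $c$ denotes positive constants, which may change from line to line and never depend on $n$ or on the ranks.

\begin{theorem}[The Copula Case]\label{main}
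Suppose that $C$ satisfies \eqref{gpc} and \eqref{nd}.
\begin{enumerate}
\item[(i)] If $2\le k\le\eps_0n/4$ and $1\le k_0\le k$, then there is a coupling with
\[
\big\|\,|T-\id-B|_{[k_0,k]}\big\|_2\le c\,(\log k)^{9/2}\,\cE_a(k)^{1/2},\qquad a=\log(16k/k_0).
\]
\item[(ii)] For each $a\in(0,\infty)$ there is $c_a>0$ such that
\[
1+\Delta_n(1,k)\ge c_a\,(\log k)^{-3/2}\,\cE_a(k)^{1/2},\qquad 2\le k\le n .
\]
\item[(iii)] Let $k=k(n)\to\infty$, $k/n\to0$, and let $k(n+1)/k(n)$ be bounded. Then
\[
\lim_{\eps\downarrow0}\ \limsup_{n\to\infty}\frac{\log\big(1+\Delta_n(\eps k,k)\big)}{\log k}=\frac{1-s}4 .
\]
Moreover, if $0<\beta<(1-s)/4$ and $\eps$ is small enough, then no sequence of couplings satisfies $|T-\id-B|_{[\eps k,k]}=O_P(k^\beta)$.
\end{enumerate}
These statements remain true if the infimum defining $\Delta_n$ is extended to all quadratic arrays.
\end{theorem}

If each $\mu_{ij}$ has a square integrable density outside some compact set, then $\cE_\infty\le c\,\cE_a$ for some finite $a$. In this case (i) and (ii) determine $1+\Delta_n(1,k)$, for every $2\le k\le\eps_0n/4$, up to a factor $c(\log k)^6$.

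\begin{exam}
For the logistic norm $(\sum_i|x_i|^p)^{1/p}$, $1<p<\infty$, we have $\mu_{ij}((l,\infty))=1-(1+e^{-pl})^{1/p-1}$. The density is bounded, and so $\Delta_n(1,k)\le c(\log k)^{9/2}$.

For the Marshall--Olkin norm $\lambda\max_i|x_i|+(1-\lambda)\sum_i|x_i|$, $0<\lambda<1$, we have $\mu_{ij}=\lambda\delta_0$. The error is $k^{1/4}$ up to logarithms. Part (ii) with $k=n$ shows that the Cs\"org\H{o}--R\'ev\'esz theorem has no extension to arbitrary copulas.

Now let $d=2$, $Z_2=1$ and $Z_1=e^\zeta/E(e^\zeta)$. If $\zeta$ has a density proportional to $l^{-\alpha}$ on $(0,1)$, $1/2<\alpha<1$, then $\cE_a(k)\asymp k^{\alpha-1/2}$ for $a\ge1$. The error is $k^{(2\alpha-1)/4}$ up to logarithms, so every exponent in $(0,1/4)$ occurs with absolutely continuous $\mu_{ij}$. If $\zeta$ follows the Cantor distribution, the exponent is $(1-\log2/\log3)/4$.
\end{exam}

\begin{rem}
We do not claim that the powers of the logarithms are optimal. Also, (i) with $k_0=1$ and (ii) need not match if the singularities of $\mu_{ij}$ get worse towards $\pm\infty$. Part (iii) requires no condition on the $\mu_{ij}$.
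\end{rem}

The next result limits the accuracy of the representation proposed by Falk and Wisheckel (2016), when it is used for many ranks at once. We allow arbitrary correlations between the components.

\begin{cor}\label{repr}
For each $n$ let $\xi_{iq}$, $i\le d$, $q\le2n+2$, be jointly normal, and iid standard normal for each fixed $i$. Put
\[
Y_i(r):=n\sum_{q\le2r}\xi_{iq}^2\Big/\sum_{q\le2n+2}\xi_{iq}^2 .
\]
Under \eqref{gpc} and \eqref{nd}, the lower bounds for $\Delta_n$ in Theorem \ref{main} also hold for the $L^2$-error of any coupling of $T$ with $Y$.
\end{cor}

\begin{proof}
Put $S_i(r):=\frac12\sum_{q\le2r}\xi_{iq}^2$. The array $Y_i'(r):=S_i(r)-\frac rn(S_i(n+1)-n)$ is quadratic, and
\[
Y_i(r)-Y_i'(r)=\frac{S_i(n+1)-n}{n}\,\big(r-Y_i(r)\big).
\]
Each row of $Y$ is distributed like a row of $T$. The Dvoretzky--Kiefer--Wolfowitz and H\"older inequalities therefore give $\|\,|Y-Y'|_{[1,n]}\|_2\le c$.
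\end{proof}

For a copula in the max-domain of attraction with $D$-norm $\|\cdot\|_D$, the remainder
\[
\varrho_n(k):=\sup_{\bm x\in[0,2k]^d}\big|n\big(1-C(\bm 1-\bm x/n)\big)-\|\bm x\|_D\big|
\]
tends to zero for fixed $k$. The growth condition in the next result therefore holds whenever $k$ increases slowly enough. For extreme value copulas we have $\varrho_n(k)=O(k^2/n)$, and $k=O(n^{1/(d+6)})$ suffices.

\begin{cor}
Let $C$ be in the max-domain of attraction with a $D$-norm that satisfies \eqref{nd}. Then Theorem \ref{main} holds along every sequence $k\to\infty$ with $k/n\to0$ and $k^{d+4}\varrho_n(k)=O(1)$. Here $B$ is the array of a GPC with the same $D$-norm.
\end{cor}

\begin{proof}
Divide each axis into $2k$ unit intervals and $(2k,n]$. By inclusion--exclusion, the probabilities that $\bm V$ falls into a given product cell under $C$ and under the GPC differ by at most $2^d\varrho_n(k)/n$. The two samples can thus be coupled so that, except with probability $O(k^{-4})$, they occupy the same cells and $T_i(k)\le2k$ for all $i$. On this event their arrays differ by at most one for $r\le k$. Since $\|T_i(k)\|_4\le ck$, the complement contributes $O(1)$ to the $L^2$-distance.
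\end{proof}

Part (i) of Theorem \ref{main} will be deduced from a bound that needs no assumption on $C$. Put $\sigma(y):=(1+\min(y,n-y))^{1/2}$. For $g\in L^2[0,n]$ define the seminorm
\[
K_n(g):=\inf_f\big(\|g-f\|_{L^2}+\|\sigma f'\|_{L^2}\big),
\]
where $f$ is absolutely continuous. This is a $K$-functional of the type studied by Ditzian and Totik (1987). Let
\[
g_{ij}^x(y):=P(V_i\le x\mid V_j=y),\qquad M_n:=\max_{i\ne j}\sup_{0\le x\le n}K_n(g_{ij}^x).
\]

\begin{theorem}[Arbitrary Copulas]\label{arb}
For every copula $C$ and $n\ge8$ there is a coupling with
\[
\big\|\,|T-\id-B|_{[1,n]}\big\|_{\log n}\le c\,(\log n)^{9/2}(1+M_n),
\]
where $c$ depends only on $d$.
\end{theorem}

Suppose, for example, that the bivariate margins $C_{ij}(u,v)$ are twice continuously differentiable in $v\in(0,1)$, with
\[
|\partial_v^2C_{ij}(u,v)|\le c/(v(1-v)).
\]
This is part of Condition 4.1 of Segers (2012), who verifies it for nondegenerate bivariate normal copulas and for many extreme value copulas. Taking $f=g_{ij}^x$ on $[1,n-1]$, continued by constants, we get $M_n\le c(\log n)^{1/2}$. All extreme, intermediate and central os are then simultaneously normal up to an error of order $(\log n)^5$.

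The proof of Theorem \ref{arb} uses two lemmas. The first is a coupling for sums that does not depend on the dimension. It serves only as a tool, and we claim no priority for it. Its proof combines Lindeberg's replacement scheme with the transport method of Otto and Villani (2000), as developed by Ledoux et al.\ (2015) and Bonis (2020). By $|\cdot|$ we denote the Euclidean norm of vectors and tensors.

\begin{lemma}\label{sums}
Let $S_n$ be the sum of $n\ge2$ independent copies of a centered rv $\xi$ with $|\xi|\le1$ and covariance matrix $\Sigma$. For each $p\ge2$ there is a coupling with $G\sim N(0,n\Sigma)$ such that, with an absolute constant $c$,
\[
\|\langle\ell,S_n-G\rangle\|_p\le c\,p\,(\log n)^{3/2}|\ell|\qquad\text{for all vectors }\ell .
\]
\end{lemma}

\begin{proof}
Fix $h\in\{1,\dots,n\}$. For $0\le t\le1$ let $W_t\sim N(0,\Gamma_t)$ with $\Gamma_t:=pI+(h-t^2)\Sigma$, and let $\xi'$ be a copy of $\xi$, all independent. Let $\varphi_t$ and $\pi_t$ be the densities of $W_t$ and $W_t+t\xi$. Write $\tilde x:=\Gamma_t^{-1/2}x$, and note that $\Gamma_t\succeq pI$ and $\Gamma_t\succeq h\Sigma$. For smooth $f$ with compact support, $E(\xi)=0$ implies
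\begin{align*}
\frac d{dt}\int f\pi_t&=\int_0^tE\big(\partial_\xi^2f(W_t+u\xi)-\partial_\xi^2f(W_t+t\xi')\big)\,du\\
&=\int_0^t\!\!\int_0^1E\big(\partial_\eta\partial_\xi^2f(W_t+\zeta)\big)\,d\theta\,du,
\end{align*}
where $\eta:=u\xi-t\xi'$ and $\zeta:=\theta u\xi+(1-\theta)t\xi'$.

Let $Q_\nu$ be the spectral projection of $\Gamma_t$ for the interval $[2^\nu,2^{\nu+1})$. At most $c\log n$ of these are nonzero. With $\xi_\nu:=Q_\nu\xi+2\sum_{\nu'>\nu}Q_{\nu'}\xi$ we have $\partial_\xi^2=\sum_\nu\partial_{\xi_\nu}\partial_{Q_\nu\xi}$.

Let $H_j(A)$ be the Hermite polynomial in $\tilde W_t$ with coefficient tensor $A$, normalized by $\exp(\langle x,\tilde W_t\rangle-|x|^2/2)=\sum_jH_j(x^{\otimes j})/j!$. Move the shift $\zeta$ and the derivatives $\partial_\eta$, $\partial_{\xi_\nu}$ onto the normal density. This yields $\frac d{dt}\int f\pi_t=\int\langle\nabla f,v_t\rangle\varphi_t$, where
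\begin{gather*}
\langle\ell,v_t(W_t)\rangle=\int_0^t\!\!\int_0^1\sum_\nu\sum_{j\ge0}\frac{H_{j+2}(A_{\nu j})}{j!}\,d\theta\,du,\\
A_{\nu j}:=E\big(\langle\ell,Q_\nu\xi\rangle\,\tilde\eta\otimes\tilde\xi_\nu\otimes\tilde\zeta^{\otimes j}\big).
\end{gather*}
Since $E(\tilde\eta\tilde\eta^\top)\preceq(2/h)I$, every random tensor $A$ satisfies $|E(\tilde\eta\otimes A)|^2\le(2/h)E|A|^2$. Furthermore,
\[
|\tilde\xi_\nu|^2\le4\cdot2^{-\nu},\qquad|\tilde\zeta|^2\le1/p,\qquad E\langle\ell,Q_\nu\xi\rangle^2\le2^{\nu+1}|Q_\nu\ell|^2/h .
\]
Hence $|A_{\nu j}|\le4p^{-j/2}|Q_\nu\ell|/h$. The hypercontractive bound $\|H_j(A)\|_p\le p^{j/2}\sqrt{j!}\,|A|$ (Janson 1997, Chapter 5) now gives
\begin{equation}\label{speed}
\|\langle\ell,v_t(W_t)\rangle\|_p\le c\,p\,(\log n)^{1/2}|\ell|/h .
\end{equation}
Jensen's inequality shows $\pi_t/\varphi_t\ge e^{-1/(2p)}$. Therefore $v_t^*:=v_t\varphi_t/\pi_t$ satisfies \eqref{speed} in $L^p(\pi_t)$, and $\frac d{dt}\int f\pi_t=\int\langle\nabla f,v_t^*\rangle\pi_t$.

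We now use the superposition principle (Ambrosio et al.\ 2008, Theorem 8.2.1). It states that a weakly continuous solution of this equation with $\int_0^1\int|v_t^*|^p\pi_t\,dt<\infty$ is the family of marginal laws of a process whose paths solve $\dot x=v_t^*(x)$. By Minkowski's inequality, the endpoints of this process couple
\[
N(0,pI+h\Sigma)\qquad\text{with}\qquad N(0,pI+(h-1)\Sigma)+\xi
\]
within the bound \eqref{speed}, for every $\ell$. Add an independent sum of $n-h$ copies of $\xi$ to both endpoints, and glue these couplings for $h=n,\dots,1$. The errors add up to at most $cp(\log n)^{3/2}|\ell|$. Removing the summand $N(0,pI)$ at both ends costs at most $2p|\ell|$.
\end{proof}

The second lemma bounds weighted averages of the Bahadur--Kiefer remainder. The observation that integration reduces the order of this remainder goes back to Vervaat (1972). Until the end of the proof of Theorem \ref{arb} we put $L:=\log n$ and $p:=2L$.

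Consider one uniform sample on $[0,n]$, with os $T(r)$ and counting function $N(y):=\#\{r:T(r)\le y\}$. By the theorems of Koml\'os et al.\ and of Cs\"org\H{o} and R\'ev\'esz (see Cs\"org\H{o} and Horv\'ath 1993, Chapter 3), it can be coupled with two Brownian bridges $W$, $\tilde W$ on $[0,n]$ so that each of
\begin{equation}\label{kmt}
\sup_y|N(y)-y-W(y)|,\qquad\sup_y|T(\lceil y\rceil)-y+\tilde W(y)|
\end{equation}
exceeds $cL+x$ with probability at most $ce^{-x/c}$. In particular, both have $L^p$-norm at most $cL$.

\begin{lemma}\label{bk}
In this coupling, every $g\in L^2[0,n]$ satisfies
\[
\Big\|\int g\,d\tilde W-\int g\,dW\Big\|_p\le cL^{7/2}K_n(g).
\]
\end{lemma}

\begin{proof}
Each of the two integrals of $g-f$ has $L^p$-norm at most $\sqrt p\,\|g-f\|_{L^2}$. It therefore suffices to prove the bound $cL^{7/2}\|\sigma f'\|_{L^2}$ for absolutely continuous $f$. Note that $\|f'\|_{L^1}\le cL^{1/2}\|\sigma f'\|_{L^2}$.

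Write $\approx$ for equality up to a term with $L^p$-norm at most $cL\|f'\|_{L^1}$. Integration by parts and \eqref{kmt} give $\int f\,dW\approx\int f(y)\,(dN(y)-dy)$ and
\begin{align*}
\int f\,d\tilde W&\approx\int f'(y)\big(T(\lceil y\rceil)-y\big)\,dy=\int f(y)\,dy-\int f(N(y))\,dy\\
&\approx\int f(N(y-))\,(dN(y)-dy).
\end{align*}
In the last step we replaced $\int f$ by $\sum_{r=0}^{n-1}f(r)$. It remains to bound $\int h\,(dN-dy)$ for the predictable process $h(y):=f(N(y-))-f(y)$.

Put $\Lambda:=\max(1,\sup_y|N(y)-y|/\sigma(y))$. Bernstein's inequality at the integers and monotonicity of $N$ give $\|\Lambda\|_{3p}\le cL$. If $z$ lies between $y$ and $N(y-)$, then $\sigma(y)^2\le\sigma(z)^2+\Lambda\sigma(y)$. This implies $\sigma(y)\le2\Lambda\sigma(z)$, and so $|N(y-)-y|\le2\Lambda^2\sigma(z)$. Using $(f(y')-f(y))^2\le|y'-y|\,|\int_y^{y'}f'^2|$ and Fubini's theorem, we obtain
\begin{equation}\label{hbound}
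\int h^2\,dy+\int h^2\,dN\le c\Lambda^4\|\sigma f'\|_{L^2}^2 .
\end{equation}
On $[0,n-1]$ we have
\[
dN(y)-dy=dM(y)-\frac{N(y)-y}{n-y}\,dy
\]
with a martingale $M$. By the inequality $\|\int h\,dM\|_p\le p\,\|(\int h^2dN)^{1/2}\|_p$ of Burkholder (1988) and by \eqref{hbound}, the martingale part contributes at most $cL^3\|\sigma f'\|_{L^2}$. By \eqref{hbound} and the Cauchy--Schwarz inequality, the drift part is at most $c\Lambda^3L^{1/2}\|\sigma f'\|_{L^2}$. Finally, the interval $(n-1,n]$ contributes at most $c\Lambda\|f'\|_{L^1}$.
\end{proof}

We now pass from counting functions to os one row at a time. After each step we restore the joint normal law by regression. A regression of one Brownian motion on another is also used by Merlev\`ede and Rio (2015) to handle a single random time change.

\begin{proof}[Proof of Theorem \ref{arb}]
Let $N_i$ be the counting function of the $i$-th component. Consider the vector of all indicators $1\{V_i\in(t2^\nu,(t+1)2^\nu]\}$ with $i\le d$, integers $t\ge0$ and $1\le2^\nu\le n$. Its Euclidean norm is at most $cL^{1/2}$. For an integer $r$, the interval $(0,r]$ is a disjoint union of at most $cL$ of these dyadic intervals. A maximum over $d(n+1)$ rv increases a common $L^p$-bound only by a constant factor. Lemma \ref{sums} thus yields a copy $B^0$ of $B$ with
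\begin{equation}\label{counts}
\big\|\,|N-\id-B^0|_{[0,n]}\big\|_p\le cL^{7/2}.
\end{equation}

Let $\bar g$ be obtained from $g$ by averaging over each interval $(y-1,y]$, $y=1,\dots,n$. Since $\|\bar g-f\|_{L^2}\le\|g-f\|_{L^2}+\|f'\|_{L^2}$, we have $K_n(\bar g)\le2K_n(g)$. A comparison of covariances shows
\[
E(B_i(r)\mid B_j)=\int\bar g_{ij}^r\,dB_j=:(\mathcal R_jB_j)_i(r).
\]
For $i=j$ this is $B_j(r)$.

We define copies $B^1,\dots,B^d$ of $B$ recursively. Given $B^{j-1}$, use fresh randomness to draw $(N_j',T_j',\tilde W_j)$ from the conditional law of $(N,T,\tilde W)$ in \eqref{kmt}, given that $W$ equals $B_j^{j-1}$ at the integers. Put
\[
B^j:=\big(B^{j-1}-\mathcal R_jB_j^{j-1}\big)+\mathcal R_j\tilde W_j .
\]
The residual in parentheses is independent of $B_j^{j-1}$, and hence of $\tilde W_j$. So $B^j$ again has the law of $B$. Its $j$-th row is $\tilde W_j$. By Lemma \ref{bk}, the maximal change in the other rows has $L^p$-norm at most
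\[
\delta:=cL^{7/2}(1+M_n).
\]
Consequently $B_j^{j-1}$ is within $d\delta$ of $B_j^0$, and $B_j^d$ is within $d\delta$ of $\tilde W_j$, in the same sense.

By \eqref{kmt} and \eqref{counts}, $D_j:=\max_r|N_j(r)-N_j'(r)|$ satisfies $\|D_j\|_p\le c\delta$. Let $S_j$ be the largest spacing of $0,T_j'(1),\dots,T_j'(n),n$, so that $\|S_j\|_p\le cL$. Inverting the counting functions gives
\[
\max_r|T_j(r)-T_j'(r)|\le1+D_jS_j,
\]
and the right side has $L^{p/2}$-norm at most $cL\delta$. Finally, $T_j'$ is within $c\delta$ of $\id-B_j^d$ by \eqref{kmt}. The array $-B^d$ has the required properties.
\end{proof}

From now on we assume \eqref{gpc} and \eqref{nd}. Then $R_{ij}(x,y)=E\min(xZ_i,yZ_j)$ for $x,y\le\eps_0n$. For functions $h$ that vanish outside $(0,\eps_0n]^2$ this means
\begin{equation}\label{R}
\int h\,dR_{ij}=E\int_0^\infty h(t/Z_i,t/Z_j)\,dt=\iint h(ye^{-l},y)\,dy\,\mu_{ij}(dl).
\end{equation}
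In particular, $g_{ij}^x(y)=\mu_{ij}((\log(y/x),\infty))$ for almost all $y$ in this range.

\begin{proof}[Proof of Theorem \ref{main} (i)]
We may assume that $k$ is large. We may also assume $n\le k^{10}$. Indeed, the number of observations with $\min_iV_i\le2k$ is binomial with mean $2k\|\bm 1\|_D$, and the law of such an observation, censored at $2k$, does not depend on $n$. By Poisson approximation, the arrays for the sample sizes $n>n':=k^{10}$ and $n'$ can be coupled to agree for $r\le k$, except with probability $O(k^{-8})$. This costs $O(1)$ in $L^2$. The corresponding normal arrays differ by $r(1/n'-1/n)^{1/2}$ times one standard normal rv.

Next we smooth the copula outside the relevant range. Let $\chi$ equal one on $[k_0/2,2k]$, vanish outside $[k_0/4,4k]$, and be linear in between. Independently for each coordinate of each observation, keep a value $y$ with probability $\chi(y)$. Otherwise redraw it from the density proportional to $1-\chi$ on that one of the intervals $[0,k_0/2]$ and $[2k,n]$ which contains $y$. The transition operator is
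\[
\Pi f=\chi f+(1-\chi)f_\pm,
\]
where $f_\pm$ is the $(1-\chi)$-weighted mean of $f$ over the respective interval. It is self-adjoint on $L^2[0,n]$, so the margins remain uniform.

The events $\{V_i\le x\}$, $k_0/2\le x\le2k$, are unchanged. Hence the law of $B$ on $[k_0,k]$ is unchanged, and so are the os with values in $(k_0/2,2k]$. We have $P(T_i(\lceil k_0\rceil)\le k_0/2)\le e^{-k_0/c}$ and $P(T_i(k)>2k)\le e^{-k/c}$. Thus the maximal change of $T$ on $[k_0,k]$ is $O(1)$ in $L^2$. By Theorem \ref{arb}, it suffices to show $M_n^2\le c\,\cE_a(k)$ for the new copula.

The function $\Pi1_{[0,x]}$ has total variation at most $4$ and is constant on $[0,k_0/4]$ and on $[4k,n]$. Each new conditional df is therefore of the form
\[
\text{const}+\int\Pi g_{ij}^{x'}\,\lambda(dx'),
\]
with a signed measure $\lambda$ on $[k_0/4,4k]$ of total variation at most $4$. Fix $x'$ in this interval. Let $g$ agree with $g_{ij}^{x'}$ on $[k_0/4,4k]$ and be continued by constants. Then $g$ is nonincreasing. Let $f$ be its linear interpolation at the points $t^2$, $t=0,1,\dots$, and put $m_t:=g(t^2)-g((t+1)^2)$. Since $\|\sigma\chi'\|_{L^2}\le3$ and $0\le f\le1$,
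\[
K_n(\Pi g_{ij}^{x'})^2\le c\big(1+\|g-f\|_{L^2}^2+\|\sigma f'\|_{L^2}^2\big)\le c\Big(1+\sum_{1\le t\le2\sqrt k}t\,m_t^2\Big).
\]
Here $m_t=\mu_{ij}(I_t)$ for disjoint intervals $I_t\subset[-a,a]$ of length at most $2/t$. Split $I_t$ into at most $4\sqrt k/t$ intervals of length at most $k^{-1/2}$. The Cauchy--Schwarz inequality gives
\[
t\,m_t^2\le4\sqrt k\,(\mu_{ij}\otimes\mu_{ij})\{(l,l')\in I_t^2:|l-l'|\le k^{-1/2}\}.
\]
Summation over $t$ completes the proof.
\end{proof}

For the lower bounds we correlate Fourier sums taken from two rows. Cross products of this kind are also used to detect dependence in unpaired samples; see Jiao et al.\ (2025).

Fix $i\ne j$ and $a>0$, and put $b:=a+2$. Constants may now depend on $a$. Choose a smooth function $w\ge0$ with support in $[-b,b]$ that equals one on $[-a-1,a+1]$. Define
\begin{gather*}
w_*(l):=\int w(\tau-l)w(\tau)e^\tau\,d\tau,\qquad\phi(\omega):=\int e^{-\ii\omega l}w_*(l)\,\mu_{ij}(dl),\\
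\cI(\Omega)=\cI_{ij}(\Omega):=\int_\Omega^{2\Omega}|\phi(\omega)|^2\,d\omega .
\end{gather*}
The function $w_*$ is nonnegative, and at least one on $[-a,a]$. Integrate $|\phi|^2$ against $(1-|\omega|/\sqrt k)_+$, whose Fourier transform is the nonnegative Fej\'er kernel. This gives
\begin{equation}\label{fejer}
\cE_a(k)\le c\Big(1+\sum_{i\ne j}\ \sum_{1\le2^t\le\sqrt k}\cI_{ij}(2^t)\Big).
\end{equation}
For real $m$ let $J_m$ be the set of integers in $[me^{-b}/2,\,2me^b]$.

\begin{lemma}\label{low}
\textup{(a)} If $m$ and $n/m$ are large enough, then every coupling of $T$ with a quadratic array $Y$ satisfies
\[
\cI(\sqrt m\log m)\le c(\log m)^2\big(1+\|\,|T-Y|_{J_m}\|_2^2\big).
\]
\textup{(b)} Along a sequence with $m/n\to0$ and $\cI(\sqrt m)\to\infty$, there are no couplings with $|T-\id-B|_{J_m}=o_P(\cI(\sqrt m)^{1/2})$.
\end{lemma}

\begin{proof}
We begin with three estimates that are used in both parts.

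First, \eqref{nd} implies $\rho:=E\sqrt{Z_iZ_j}<1$. Let $f,g$ be step functions with integer breakpoints, supported by $[0,2me^b]$. By \eqref{R}, $|\int f(x)g(y)\,dR_{ij}|\le\rho\|f\|_{L^2}\|g\|_{L^2}$. For small $m/n$ we conclude
\begin{equation}\label{gap}
\Var\Big(\int f\,dB_i+\int g\,dB_j\Big)\ge\frac{1-\rho}2\big(\|f\|_{L^2}^2+\|g\|_{L^2}^2\big).
\end{equation}

Second, put $u_\omega(x):=w(\log(x/m))(x/m)^{\ii\omega}$ for $x>0$, $u_\omega(x):=0$ otherwise, and
\[
\Phi_\nu^Y(\omega):=\sum_{r\in J_m}u_\omega(Y_\nu(r)),\qquad\nu\in\{i,j\}.
\]
Call a term \emph{negligible} if it is $O(m^{-K})$ for every $K$, uniformly in $n$ and in $\sqrt m\le\omega\le m$. The integral $\int u_\omega(x)\,dx$ is negligible because $w$ is smooth. By binomial tail bounds, $\Phi_\nu^T(\omega)$ equals $\sum_{q\le n}u_\omega(V_\nu^{(q)})$ outside an event of negligible probability, and the difference is negligible in $L^2$. Together with \eqref{R} this gives
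\begin{equation}\label{mom}
E|\Phi_\nu^T(\omega)|^2\le cm,\qquad E\big(\Phi_i^T(\omega)\overline{\Phi_j^T(\omega)}\big)=m\phi(\omega)+\text{negligible}.
\end{equation}

Third, let $Y$ be any array, $\epsilon:=|T-Y|_{J_m}$ and $D_\nu:=\Phi_\nu^Y-\Phi_\nu^T$. Then $D_\nu(\omega)=-\int u_\omega'(x)H(x)\,dx$, where
\[
H(x):=\sum_{r\in J_m}\big(1\{Y_\nu(r)\le x\}-1\{T_\nu(r)\le x\}\big).
\]
We have $|H(x)|\le4\epsilon+\vartheta(x)$ with $\vartheta(x):=\sup_{t\ge0}(\#\{r:|T_\nu(r)-x|\le t\}-4t)$. Chernoff's bound, summed over integer $t$, shows $E\vartheta(x)^2\le c$. Substitute $x=me^\tau$, so that $u_\omega'(x)\,dx=(w'(\tau)+\ii\omega w(\tau))e^{\ii\omega\tau}d\tau$. Plancherel's theorem yields, for $\Omega\ge1$,
\begin{equation}\label{planch}
\int_\Omega^{2\Omega}|D_\nu(\omega)|^2\,d\omega\le c\,\Omega^2(\epsilon^2+\Theta),\qquad\text{where }\Theta\ge0,\ E(\Theta)\le c .
\end{equation}

(a) Put $\Omega:=\sqrt m\log m$. Since $\cI(\Omega)\le c\Omega$, we may assume $\|\epsilon\|_2\le m^{1/3}$. By Theorem \ref{main} (i), $Y$ is then within $O(m^{1/3})$ of $\id+B$ on $J_m$ in $L^2$. So \eqref{gap} implies
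\[
\Var\big(\alpha Y_i(r)-\alpha'Y_j(r')\big)\ge m(\alpha^2+\alpha'^2)/c,\qquad r,r'\in J_m .
\]
For $Q=\sum_q(b_qz_q+\lambda_qz_q^2/2)$ with $|\lambda_q|\le1$ and iid standard normal $z_q$ we have
\[
|Ee^{\ii Q}|=\prod_q(1+\lambda_q^2)^{-1/4}\exp\Big(-\frac{b_q^2}{2(1+\lambda_q^2)}\Big)\le e^{-\Var(Q)/4}.
\]
Hence, for $|\alpha|+|\alpha'|\le1$,
\begin{equation}\label{chf}
\big|E\exp\big(\ii\alpha Y_i(r)-\ii\alpha'Y_j(r')\big)\big|\le\exp\big(-m(\alpha^2+\alpha'^2)/c\big).
\end{equation}

Let $\omega\in[\Omega,2\Omega]$. The Fourier transform
\[
\hat u_\omega(\alpha)=m\int w(\log x)\,e^{\ii(\omega\log x-m\alpha x)}\,dx
\]
is bounded by $cm$. Outside the set $A:=\{\alpha:e^{-b}\omega/2\le m\alpha\le2e^b\omega\}$, repeated integration by parts bounds it by $c_Km(\omega+m|\alpha|)^{-K}$ for every $K$. On $A\times A$, the bound \eqref{chf} applies and is at most $\exp(-(\log m)^2/c)$. By Fourier inversion, $E(u_\omega(Y_i(r))\overline{u_\omega(Y_j(r'))})$ is negligible. Summing over $r,r'\in J_m$, we find that $E(\Phi_i^Y\overline{\Phi_j^Y})$ is negligible.

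Compare this with \eqref{mom}, and put $x(\omega):=\max_\nu\|D_\nu(\omega)\|_2$. We obtain
\[
m|\phi(\omega)|\le c\sqrt m\,x(\omega)+x(\omega)^2+\text{negligible}.
\]
As $\phi$ is bounded, it follows that $m|\phi(\omega)|^2\le c\,x(\omega)^2+\text{negligible}$. Now integrate over $[\Omega,2\Omega]$ and apply \eqref{planch}.

(b) Put $\Omega:=\sqrt m$, $\cI:=\cI(\Omega)$, $\theta:=\pi/(2\Omega)$ and, for any array $Y$,
\[
S(Y):=\frac1m\int_\Omega^{2\Omega}\overline{\phi(\omega)}\,\Phi_i^Y(\omega)\overline{\Phi_j^Y(\omega)}\,d\omega .
\]
Let $T^*$ be obtained by multiplying the $i$-th row of $T$ by $e^\theta$. We show that $S$ detects this change of scale, which no statistic can do for $\id+B$.

Outside an event of negligible probability, $S(T)=\sum_{q,q'}\kappa(V_i^{(q)},V_j^{(q')})$, where
\[
\kappa(x,y):=\frac1m\,w\Big(\log\frac xm\Big)w\Big(\log\frac ym\Big)\int_\Omega^{2\Omega}\overline{\phi(\omega)}\,(x/y)^{\ii\omega}\,d\omega .
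\]
The integrals of $\kappa$ in either variable are negligible. The sum over $q\ne q'$ thus has second moment at most $2\iint|\kappa|^2\,dx\,dy+o(1)$, which is at most $c\,\cI$ by Plancherel's theorem. The sum over $q=q'$ has mean $\cI$ by \eqref{R}. Its variance is at most $\int|\kappa|^2dR_{ij}\le c$, since $|\kappa|\le cm^{-1/2}$.

For $T^*$ the kernel is $\kappa(e^\theta x,y)$. The same bounds hold, but the mean of the diagonal sum is now $\int_\Omega^{2\Omega}|\phi(\omega)|^2e^{\ii\omega\theta}d\omega+O(1)$, because $w_*$ is Lipschitz. Since $\cos(\omega\theta)\le0$ on $[\Omega,2\Omega]$,
\begin{equation}\label{detect}
S(T)=\cI+o_P(\cI),\qquad\mathrm{Re}\,S(T^*)\le o_P(\cI).
\end{equation}

Suppose that $Y:=\id+B$ satisfies $|T-Y|_{J_m}=o_P(\cI^{1/2})$. With norms taken in $L^2[\Omega,2\Omega]$,
\[
m|S(Y)-S(T)|\le\|D_i\|\,\|\phi\Phi_j^T\|+\|D_j\|\,\|\phi\Phi_i^T\|+c\|D_i\|\,\|D_j\| .
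\]
By \eqref{mom} and \eqref{planch}, $\|\phi\Phi_\nu^T\|^2=O_P(m\cI)$ and $\|D_\nu\|^2=o_P(m\cI)$. Hence $S(Y)-S(T)=o_P(\cI)$.

Let $Y^*$ be obtained by adding $(e^\theta-1)r$ to each $Y_i(r)$. Since $|T-\id|_{J_m}=O_P(\sqrt m)$, we have $|T^*-Y^*|_{J_m}\le|T-Y|_{J_m}+O_P(1)$. The same argument therefore gives $S(Y^*)-S(T^*)=o_P(\cI)$. So \eqref{detect} holds for $Y$ and $Y^*$ as well.

On the other hand, the passage from $Y$ to $Y^*$ shifts the linear functional in \eqref{gap} by $(e^\theta-1)\int f$. This is at most $c\|f\|_{L^2}$ in absolute value, and thus at most $c$ standard deviations. The normal laws of rows $i,j$ of $Y$ and of $Y^*$ on $J_m$ have bounded Mahalanobis distance and are therefore contiguous. This contradicts \eqref{detect} for $Y$ and $Y^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} (ii) and (iii)]
For (ii) we may assume that $k$ is large. Terms with bounded $t$ in \eqref{fejer} contribute $O(1)$. For the others write $2^t=\sqrt m\log m$. Then $m\le ck/(\log k)^2$, so $J_m\subset[1,k]$ and $n/m$ is large. Lemma \ref{low} (a) gives $\cE_a(k)\le c(\log k)^3(1+\Delta_n(1,k)^2)$.

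In (iii), the inequality ``$\le$'' follows from (i). For the converse, fix $a$. Given a large $m$, take the first $n$ with $k(n)\ge2e^bm$. Then $k(n)\le cm$, so $J_m\subset[\eps k,k]$ for an $\eps>0$ that does not depend on $m$.

Suppose that $\Delta_n(\eps k,k)=O(k^\beta)$ for this $\eps$ and some $\beta>0$. Lemma \ref{low} (a) then gives $\cI_{ij}(\Omega)=O(\Omega^{4\beta}(\log\Omega)^2)$ for all $i\ne j$. If instead there are couplings with $|T-\id-B|_{[\eps k,k]}=O_P(k^\beta)$, then Lemma \ref{low} (b) gives $\cI_{ij}(\Omega)=O(\Omega^{4\beta})$. In both cases \eqref{fejer} yields $\cE_a(k)=O(k^{2\beta}(\log k)^3)$. If $\beta<(1-s)/4$, this is false for large $a$, by the definition of $s$.

Lemma \ref{low} (a) covers all quadratic arrays, which proves the last sentence of the theorem.
\end{proof}

\section{Main Results: General Case}

Now let $\bm X$ have copula $C$ and continuous marginal df $F_1,\dots,F_d$. By the quantile transformation we may write
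\[
X_{n-r+1:n,i}=F_i^{-1}\big(1-T_i(r)/n\big),
\]
where $T$ is the array of a sample from $C$. Suppose that $F_i$ is twice differentiable in a left neighborhood of its upper endpoint $\omega(F_i)$, with positive density $f_i$, and that
\begin{equation}\label{cr}
\limsup_{x\uparrow\omega(F_i)}\frac{(1-F_i(x))\,|f_i'(x)|}{f_i(x)^2}<\infty .
\end{equation}
This is the upper tail part of the condition of Cs\"org\H{o} and R\'ev\'esz (1978). It follows from the von Mises condition that $((1-F_i)/f_i)'$ has a finite limit, and it holds for the normal, exponential and Pareto df. We standardize the os by
\[
G_i(r):=nf_i(b_{ir})\,(X_{n-r+1:n,i}-b_{ir}),\qquad b_{ir}:=F_i^{-1}(1-r/n).
\]
The optimal exponent does not depend on such margins.

\begin{prop}
Suppose that $C$ satisfies \eqref{gpc} and \eqref{nd}, and that each $F_i$ satisfies \eqref{cr}. Let $k=k(n)$ be as in Theorem \ref{main} (iii). Then there are couplings with
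\[
|G-B|_{[1,k]}=O_P\big((\log k)^{9/2}\cE_\infty(k)^{1/2}\big).
\]
If $\beta>(1-s)/4$, then for each $\eps\in(0,1)$ there are couplings with $|G-B|_{[\eps k,k]}=O_P(k^\beta)$. If $0<\beta<(1-s)/4$ and $\eps$ is small enough, there are none.
\end{prop}

\begin{proof}
By \eqref{cr}, the function $q(t):=F_i^{-1}(1-t)$ satisfies $|q''(t)|\le K|q'(t)|/t$ for small $t$ and some $K$. The exponential representation and the strong law of large numbers give
\[
\Lambda:=\max_{r\le n}\max\big(T_i(r)/r,\ r/T_i(r)\big)=O_P(1).
\]
Since $T_i(k)/n\to0$ in probability, the following holds with probability tending to one. For all $r\le k$ and all $t$ between $r/n$ and $T_i(r)/n$ we have $|q'(t)/q'(r/n)|\le\Lambda^K$, and hence, by Taylor's formula,
\[
\big|G_i(r)+T_i(r)-r\big|\le K\Lambda^{K+1}\,\frac{(T_i(r)-r)^2}r .
\]
By Bernstein's inequality, the maximum of the right side over $r\le k$ is $O_P((\log k)^2)$. As $B$ and $-B$ have the same law, the assertions follow from Theorem \ref{main} (i) and (iii).
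\end{proof}

\end{document}
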